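# Diameter and Rates of Convergence for Random Walks Generated by Conjugacy Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a random walk on a finite group $G$ whose steps generate $G$ and whose step distribution is constant on conjugacy classes. We attach to it an explicit number $\kappa$, which can be read off the chief factors and the abelianization of $G$. Order $1/\kappa$ steps are needed for convergence in total variation. If $G$ has $d$ generators, order $(d+\log\log|G|)/\kappa$ steps make the walk nearly uniform within cosets of the commutator subgroup, and neither term can be omitted. In particular, the lazy walk driven by one class of diameter $\gamma$ in a perfect group converges in a time between $\gamma/2$ and order $\gamma(d+\log\log|G|)$. In every finite group, nonlinear irreducible characters have ratio at most $1-c/\gamma$ on a generating class. These results use the classification of finite simple groups. For one class, an elementary entropy argument gives a further bound that does not involve $d$.

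**KEY WORDS:** Random walks on groups; conjugacy classes; diameter; chief factors; character ratios.

## 1. INTRODUCTION

Let $G\ne1$ be a finite group generated by a conjugacy class $C$. Write $U_B$ for the uniform distribution on a set $B$, and $U=U_G$. The lazy walk driven by $C$ has step distribution

$$Q=\tfrac12\delta_1+\tfrac14U_C+\tfrac14U_{C^{-1}} \tag{1.1}$$

Let $Q^t$ be its law after $t$ steps, and set $\tau=\min\{t:\|Q^t-U\|_{\rm TV}\le1/4\}$. Let $\gamma$ be the diameter of $G$ in the generators $C\cup C^{-1}$.

Diaconis and Saloff-Coste [3, Example 5d] proved that the spectral gap of this walk is at least of order $1/\gamma^2$, however large $C$ may be. They observed that this bounds character ratios by diameters. The square is correct for a cyclic group. We ask whether it ever appears for a reason other than a cyclic quotient.

Two parameters enter the answer. Let $d$ be the least number of elements that generate $G$; they need not lie in $C$. Let $\nu$ be the least integer $\nu\ge3$ such that $G$ has composition length at most $\nu$ and no alternating composition factor of degree above $\nu$. Set $\ell=\log\nu$. Then

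$$\ell\le1+\log\log|G|\qquad\text{for }|G|\ge8$$

Write $G'$ for the commutator subgroup.

**Theorem 1.1.** There are universal constants $a_1,a_2,a_3>0$ with the following property. If the class $C$ generates $G\neq1$ with diameter $\gamma$, and $m=|G/G'|$, then the walk in Eq. (1.1) satisfies

$$a_1(m^2+\gamma)\le\tau\le a_2\big(m^2+\gamma(d+\ell)\big) \tag{1.2}$$

Further, every irreducible character $\chi$ with $\chi(1)>1$ satisfies

$$|\chi(s)|/\chi(1)\le1-a_3/\gamma\qquad\text{for }s\in C \tag{1.3}$$

Thus, for eigenvalues, only the cyclic quotient can be diffusive. For groups with boundedly many generators, $m$ and $\gamma$ also determine the time to stationarity, to within a factor $\log\log|G|$. That factor occurs for alternating groups. Finiteness is essential in Eq. (1.3): the rotations through a small angle $\varepsilon$ form a class of $SO(3)$ with diameter of order $1/\varepsilon$ and gap of order $\varepsilon^2$.

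Theorem 1.1 comes from a result about all probabilities that are constant on classes. A *chief factor* of $G$ is a minimal normal subgroup $F$ of a quotient of $G$. The group $G$ acts on $F$ by conjugation, and $F$ is *central* if this action is trivial. Let $C_F(g)$ be the subgroup fixed by $g$. Let $\Sigma$ consist of the following functions on $G$:

$$\begin{aligned}\sigma_F(g)&=\frac{\log[F:C_F(g)]}{\log|F|},&&F\text{ a noncentral chief factor}\\ \sigma_H(g)&=\mathbf 1_{\{g\notin H\}},&&H\text{ a normal subgroup of prime index}\end{aligned}$$

By the Jordan–Hölder theorem, one chief series supplies all the $\sigma_F$. Define

$$\kappa=\min_{\sigma\in\Sigma}\ \sum_{s\in G}Q(s)\,\sigma(s) \tag{1.4}$$

**Theorem 1.2.** There is a universal constant $A\ge1$ with the following property. Let $Q$ be a probability on a finite group $G\ne1$, constant on conjugacy classes, whose support generates $G$. Then $\kappa>0$ and

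$$\|Q^t-U\|_{\rm TV}\ge\tfrac12-\kappa t\qquad\text{for all }t \tag{1.5}$$

For every $u\ge0$,

$$\|Q^t-Q^t*U_{G'}\|_{\rm TV}\le e^{-u}\qquad\text{for }t\ge A(d+\ell+u)/\kappa \tag{1.6}$$

Neither symmetry nor holding is assumed. After the time in Eq. (1.6), the distance to uniformity differs by at most $e^{-u}$ from that of the image walk on $G/G'$. For perfect groups, $\tau$ lies between constant multiples of $1/\kappa$ and $(d+\ell)/\kappa$.

The closest earlier results concern simple and symmetric groups. Liebeck and Shalev [11] showed that a nontrivial class of a nonabelian simple group has diameter of order $\log|G|/\log|C|$. Larsen and Tiep [10] proved Lubotzky's conjecture that, in Lie type, the mixing time has the same order. This is the case of Theorem 1.2 in which $G$ is simple of Lie type and $Q=U_C$. Their character bound is one of our inputs. Much finer results are known for symmetric groups [2, 4, 13, 15–17]. For nilpotent groups, reduction of mixing to the abelianization is studied by Hermon and Huang [7].

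Our induction on normal subgroups, and the use of twisted commutators, are modeled on the work of Nikolov and Segal [14]. They prove covering theorems for products of commutators, with bounds that depend on $d$. Here we need equidistribution, with linear dependence on $1/\kappa$.

Section 2 proves the lower bound and compares $\kappa$ with the diameter. Section 3 gives a conditional Fourier bound. Sections 4 and 5 apply it to abelian and nonabelian chief factors. Section 6 proves both theorems and shows that $d$ and $\ell$ are both needed in Eq. (1.6). We do not know whether $d$ is needed in Eq. (1.2), and Section 7 gives a partial result in that direction.

Throughout, $\|\cdot\|$ is total variation distance and ${\rm Irr}(N)$ is the set of irreducible characters of $N$. Unless stated otherwise, $Q$ is as in Theorem 1.2, and $s_1,s_2,\dots$ are independent with law $Q$. We use Chernoff's bound in the following form. If $\xi_1,\dots,\xi_t$ are independent, take values in $[0,1]$, and have means at least $\kappa$, then

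$$\mathbb P(\xi_1+\dots+\xi_t<\kappa t/2)\le e^{-\kappa t/8} \tag{1.7}$$

## 2. LENGTH FUNCTIONS AND LOWER BOUNDS

**Lemma 2.1.** Each $\sigma\in\Sigma$ is a class function with values in $[0,1]$. It satisfies $\sigma(1)=0$ and

$$\sigma(g^{-1})=\sigma(g),\qquad\sigma(gh)\le\sigma(g)+\sigma(h),\qquad\sum_gU(g)\sigma(g)\ge\tfrac12$$

*Proof.* Everything is clear for $\sigma_H$. For $\sigma_F$, subadditivity follows from $C_F(gh)\supset C_F(g)\cap C_F(h)$, and only the last inequality needs comment.

Guralnick and Maróti [6] proved that, on a nontrivial irreducible module for a finite group, the average dimension of a fixed space is at most half the dimension of the module. This settles the case of abelian $F$.

Otherwise $F\cong T^k$ with $T$ nonabelian simple. By Fulman and Guralnick [5], $T$ has at most $|T|^{1/2}$ conjugacy classes. The average of $|C_F(g)|$ is the number of $G$-orbits on $F$, which is therefore at most $|F|^{1/2}$. Jensen's inequality finishes the proof. □

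The mean of $\sigma$ under $Q^t$ is at most $t$ times its mean under $Q$. Taking the minimizer in Eq. (1.4) as a test function gives Eq. (1.5).

**Lemma 2.2.** Let $S$ be the support of $Q$, and let $\gamma$ be the diameter of $G$ in $S\cup S^{-1}$. If $Q(C\cup C^{-1})\ge w$ for every nontrivial class $C\subset S$, then $\kappa\ge w/(2\gamma)$.

*Proof.* Given $\sigma\in\Sigma$, choose $g$ with $\sigma(g)\ge1/2$ and write it as a word of length at most $\gamma$. Some letter $s$ has $\sigma(s)\ge1/(2\gamma)$. The same holds for all conjugates of $s^{\pm1}$. □

## 3. RANDOM CONJUGATION

Conjugating each step by a random element of a normal subgroup $N$ does not change the law of the walk. We condition on the original steps and use only this extra randomness.

For an automorphism $\alpha$ of a finite group $N$ and $\psi\in{\rm Irr}(N)$, set

$$R(\psi,\alpha)=\frac1{|N|}\sum_{x\in N}\frac{\psi(x^{-1}\alpha(x))}{\psi(1)} \tag{3.1}$$

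**Lemma 3.1.** Let $\rho$ be a unitary representation with character $\psi$. If $\psi\circ\alpha\ne\psi$, then $R(\psi,\alpha)=0$. Otherwise $\rho(\alpha(x))=W\rho(x)W^{-1}$ for a unitary $W$, and

$$R(\psi,\alpha)=|{\rm tr}\,W|^2/\psi(1)^2$$

In both cases, the average of $\rho(x^{-1}\alpha(x))$ over $N$ is $R(\psi,\alpha)^{1/2}$ times a unitary matrix. Moreover, for every subgroup $E$ of $N$,

$$R(\psi,\alpha)\le\frac1{|E|}\sum_{x\in E}\frac{|\psi(x^{-1}\alpha(x))|}{\psi(1)} \tag{3.2}$$

*Proof.* By Schur's lemma, the average is zero in the first case and $({\rm tr}\,W/\psi(1))W^{-1}$ in the second. Take traces to evaluate $R$.

For Eq. (3.2) we may assume the second case. Averaging conjugation by $\rho(E)$ gives an orthogonal projection $\Pi$ for the Hilbert–Schmidt inner product, and $\Pi$ preserves traces. Hence

$$\frac1{|E|}\sum_{x\in E}\psi(x^{-1}\alpha(x))={\rm tr}\big(\Pi(W)W^*\big)=\|\Pi(W)\|_{\rm HS}^2\ge\frac{|{\rm tr}\,W|^2}{\psi(1)}\qquad\square$$

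When $N$ is normal in $G$ and $s\in G$, write $R(\psi,s)$ for the value at $\alpha(x)=sxs^{-1}$. The next result is a conditional form of the upper bound lemma of Diaconis and Shahshahani [4].

**Lemma 3.2.** Let $M\subset N$ be normal subgroups of $G$. Then

$$\|Q^t-Q^t*U_M\|\le\mathbb E\min\{1,\Xi^{1/2}\},\qquad\Xi=\sum_{\substack{\psi\in{\rm Irr}(N)\\ M\not\subset\ker\psi}}\psi(1)^2\prod_{i=1}^tR(\psi,s_i) \tag{3.3}$$

*Proof.* Take $h_i$ with law $Q$ and $x_i$ uniform on $N$, all independent. Put $g_0=1$, $g_i=h_1\cdots h_i$, and

$$s_i=g_{i-1}h_ig_{i-1}^{-1},\qquad y_i=g_{i-1}x_ig_{i-1}^{-1}$$

The $s_i$ are independent with law $Q$. Given them, the $y_i$ are independent and uniform on $N$, and $g_t=s_t\cdots s_1$ is fixed. Also,

$$\prod_{i=1}^tx_i^{-1}h_ix_i=\Big(\prod_{i=1}^ty_i^{-1}s_iy_is_i^{-1}\Big)g_t$$

The left side has law $Q^t$. Let $\omega$ be the conditional law on $N$ of the product in parentheses. By Lemma 3.1, its Fourier transform at $\psi$ is $\prod_iR(\psi,s_i)^{1/2}$ times a unitary matrix. The transform of $U_M$ is the identity if $M\subset\ker\psi$, and zero otherwise. Cauchy–Schwarz and Plancherel give $4\|\omega-\omega*U_M\|^2\le\Xi$. Since $U_M$ commutes with translation by $g_t$, averaging proves the claim. □

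We now choose $N$. Suppose $G$ is nonabelian, with center $Z(G)$. Let $N$ be minimal among the normal subgroups of $G$ not contained in $Z(G)$, and put

$$Z=N\cap Z(G),\qquad F=N/Z \tag{3.4}$$

Every normal subgroup of $G$ properly contained in $N$ lies in $Z$. Thus $F$ is a chief factor. For the same reason, $N=[N,G]$ if $F$ is noncentral, and $N=N'$ if $F$ is nonabelian. We keep this notation in Sections 4 and 5.

## 4. ABELIAN CHIEF FACTORS

### 4.1. The Central Case

**Proposition 4.1.** If $F$ is central, then $G$ has a normal subgroup $M$ with $1\ne M\subset G'$ such that

$$\|Q^t-Q^t*U_M\|\le e^{-\kappa t/8}\qquad\text{for }\kappa t\ge2d$$

*Proof.* Here $F$ has prime order $p$, so $N=\langle x\rangle Z$ is abelian and $x^p\in Z$. The map $c(g)=gxg^{-1}x^{-1}$ is a homomorphism from $G$ to $Z$. Let $M$ be its image. It is nontrivial because $x$ is not central. It has exponent $p$ because $x^p$ is central. Thus $M$ is an $\mathbb F_p$-space of dimension at most $d$.

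A character $\psi$ of $N$ is fixed by $s$ only if $\psi(c(s))=1$. Hence $\Xi=0$ once $c(s_1),\dots,c(s_t)$ span $M$. The preimage of a hyperplane of $M$ is normal of index $p$ in $G$. Until the span is all of $M$, each step therefore enlarges it with conditional probability at least $\kappa$. The chance of failure is at most the chance that a binomial $(t,\kappa)$ variable is less than $d$. Apply Eq. (1.7). □

### 4.2. The Noncentral Case

Now let $F$ be a nontrivial irreducible $\mathbb F_pG$-module of dimension $v$. Note that $v\le e^\ell$. Let $X$ be the group of linear characters of $N$, written additively. The characters trivial on $Z$ form an irreducible submodule $X_0\cong F^*$.

Since $Z$ is central, $(g-1)X\subset X_0$ for all $g\in G$. Since $N=[N,G]$, no nonzero element of $X$ is fixed by $G$. It follows that every nonzero submodule of $X$ contains $X_0$. Also, if $g_1,\dots,g_d$ generate $G$, then $\psi\mapsto((g_j-1)\psi)_j$ embeds $X$ in $X_0^d$. So $X$ is an $\mathbb F_p$-space with

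$$\dim X\le dv \tag{4.1}$$

A union bound over $X$ would be too costly. We instead follow the dimension of the space fixed by the steps, using a standard uncrossing argument for submodular functions.

**Lemma 4.1.** For every subspace $B\subset X$,

$$f(B):=\sum_sQ(s)\dim\big((s-1)B\big)\ge\frac\kappa2\min\{\dim B,v\}$$

*Proof.* The function $f$ is increasing and satisfies

$$f(B_1+B_2)+f(B_1\cap B_2)\le f(B_1)+f(B_2)$$

It is $G$-invariant because $Q$ is constant on classes. By monotonicity we may assume $0<\dim B\le v$. Then $X_1=B+X_0$ is a submodule of dimension at most $2v$.

Let $\lambda$ be the minimum of $f(B')/\dim B'$ over nonzero subspaces $B'\subset X_1$. On subspaces of $X_1$, the function $f-\lambda\dim$ is nonnegative and submodular, so a sum of two of its zeros is again a zero. Its largest zero $B^*$ is thus a nonzero submodule, and $B^*\supset X_0$. The rank of $s-1$ on $F^*$ equals its rank on $F$, which is $v\sigma_F(s)$. Therefore

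$$\lambda=\frac{f(B^*)}{\dim B^*}\ge\frac{f(X_0)}{2v}\ge\frac\kappa2\qquad\square$$

**Proposition 4.2.** If $F$ is abelian and noncentral, and $\kappa t\ge2d+2$, then

$$\|Q^t-Q^t*U_N\|\le e^{d+\ell-\kappa t/4}+e^{-\kappa t/8}+2^{(d+1)/2-\kappa t/4}$$

*Proof.* Use Lemma 3.2 with $M=N$, and split $\Xi$ into two parts.

*Linear characters.* Let $B_i\subset X$ be the space fixed by $s_1,\dots,s_i$, and put $z_i=\dim B_i/v$. Then $z_0\le d$, and

$$z_{i-1}-z_i=\dim\big((s_i-1)B_{i-1}\big)/v\in[0,1]$$

Use Lemma 4.1 and the inequality $1-e^{-y}\ge y/2$ on $[0,1]$ to get

$$\mathbb E\big[e^{z_{i-1}}-e^{z_i}\mid s_1,\dots,s_{i-1}\big]\ge\frac\kappa4e^{z_{i-1}}\min\{z_{i-1},1\}\ge\frac\kappa4(e^{z_{i-1}}-1)$$

Thus $\mathbb E(e^{z_t}-1)\le e^{d-\kappa t/4}$. If $B_t\ne0$, then $e^{z_t}-1\ge1/v$. So the linear characters contribute nothing to $\Xi$, except on an event of probability at most $ve^{d-\kappa t/4}$.

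*Nonlinear characters.* We have $N'\subset Z$. Each character $\theta$ of $N'$ gives a $G$-invariant bilinear form $\theta([x,y])$ on $F$, and this form determines $\theta$. A $G$-map $F\to F^*$ is determined by the image of one nonzero vector, so there are at most $|F|$ invariant forms. Together with Eq. (4.1), this gives

$$|N|=|X|\,|N'|\le|F|^{d+1}$$

Let $\psi$ be nonlinear, with central character $\theta$ on $Z$. The corresponding form is nonzero, hence nondegenerate because $F$ is irreducible. So every $x\in N\setminus Z$ is conjugate in $N$ to some $zx$ with $z\in Z$ and $\theta(z)\ne1$. This forces $\psi(x)=0$.

By Eq. (3.1), $R(\psi,s)$ is at most the chance that a uniform element of $F$ is fixed by $s$, namely $|F|^{-\sigma_F(s)}$. The nonlinear part of $\Xi$ is therefore at most

$$|F|^{\,d+1-\sum_i\sigma_F(s_i)}$$

By Eq. (1.7), this is at most $2^{d+1-\kappa t/2}$ outside an event of probability $e^{-\kappa t/8}$. □

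## 5. NONABELIAN CHIEF FACTORS

### 5.1. Automorphisms of Quasisimple Groups

A finite group $L$ is *quasisimple* if it is perfect and $T=L/Z(L)$ is simple. We use the classification, the known Schur multipliers, and the following published results. The constants $b\ge1$ and $0<c\le1$ are universal.

**(A)** For every quasisimple $L$, we have $\sum_{\varphi\in{\rm Irr}(L)}\varphi(1)^{-2}\le b$ (Liebeck and Shalev [12]).

**(B)** If $L$ is quasisimple of Lie type, $\varphi\in{\rm Irr}(L)$, and $z\in L$ has conjugacy class $z^L$, then

$$|\varphi(z)|/\varphi(1)\le\varphi(1)^{-c\log|z^L|/\log|L|}$$

(Larsen and Tiep [10]).

**(C)** If $T$ is simple of Lie type and $H$ is a proper subgroup, then $T$ has at most $[T:H]^b$ conjugacy classes. This combines the class number bounds of Fulman and Guralnick [5] with the minimal degree bounds of Landazuri and Seitz [9].

**(D)** If $n$ is large enough, $\chi\in{\rm Irr}({\rm Sym}(n))$, and $z$ moves $j$ points, then

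$$|\chi(z)|/\chi(1)\le\chi(1)^{-cj/(n\log n)}$$

This is a weak form of Theorem 1 of Müller and Schlage-Puchta [13]. It also follows from Roichman's bound [16].

We need a version of (B) and (D) that allows outer automorphisms and all covering groups.

**Lemma 5.1.** There is a universal $a\in(0,1/3]$ with the following property. Let $L$ be quasisimple, $T=L/Z(L)$, and $\alpha\in{\rm Aut}(L)$. Put $\sigma=\log[T:C_T(\alpha)]/\log|T|$. Put $\Lambda=\log n$ if $T\cong{\rm Alt}(n)$, and $\Lambda=1$ otherwise. Then every nontrivial $\varphi\in{\rm Irr}(L)$ satisfies

$$R(\varphi,\alpha)\le\exp\Big\{-a\sigma\Big(1+\frac{\log\varphi(1)}\Lambda\Big)\Big\}$$

*Proof.* Assume $\sigma>0$. If $R(\varphi,\alpha)=1$, then the matrix $W$ of Lemma 3.1 is scalar. This gives $x^{-1}\alpha(x)\in\ker\varphi\subset Z(L)$ for all $x$, contrary to $\sigma>0$. Thus $R(\varphi,\alpha)<1$, and any finite list of groups $L$ can be handled by decreasing $a$. Two families remain.

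*Case 1: Lie type.* Put $I=[T:C_T(\alpha)]=|T|^\sigma$, so that $I\ge5$. For $x$ uniform in $L$, the image in $T$ of $z=x^{-1}\alpha(x)$ is uniform on a set of size $I$.

For $y\ge1$, at most $y^{b+1}$ elements of $T$ lie in classes of size at most $y$. Indeed, if there is such an element other than $1$, apply (C) to its centralizer. Take $y=I^{1/(2b+2)}$. The probability $\pi$ that the image of $z$ lies in such a class is at most $I^{-1/2}$.

Outside this event, $|z^L|\ge y\ge|L|^{\sigma/(4b+4)}$, because $|L|\le|T|^2$. Then (B) gives

$$|\varphi(z)|/\varphi(1)\le\theta:=\varphi(1)^{-c\sigma/(4b+4)}$$

Since $\varphi(1)^2\le|T|$, we have $\pi\le\min\{\theta,1/2\}$. Hence

$$R(\varphi,\alpha)\le\pi+(1-\pi)\theta\le\min\{2\theta,(1+\theta)/2\}\le\theta^{1/4}$$

For the last step, use the first entry when $\theta\le1/4$, and concavity of $\theta^{1/4}$ on $[1/4,1]$. This suffices because $3\log\varphi(1)\ge1+\log\varphi(1)$.

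*Case 2: $L$ is ${\rm Alt}(n)$ or its double cover, with $n$ large.* On $T$, the map $\alpha$ is conjugation by a permutation $s$ that moves $j>0$ points. From $[T:C_T(\alpha)]\le n^j$ and $|T|\ge n^{n/2}$ we get $\sigma\le2j/n$.

Let $q=\lceil j/24\rceil$. Choose triples $\Delta_1,\dots,\Delta_q$ such that $s\Delta_i\ne\Delta_i$ and the sets $\Delta_i\cup s\Delta_i$ are disjoint. This can be done greedily. Earlier choices exclude at most $12(q-1)<j/2$ points. Among the rest, take a moved point $x$ and two further points different from $s(x)$. Enlarge the sets $\Delta_i\cup s\Delta_i$ to disjoint sets $\Omega_i$ of size six. At least two points remain uncovered.

Let $E\subset L$ be the preimage of $\prod_i{\rm Alt}(\Delta_i)$. For $x$ uniform in $E$, the image of $z=x^{-1}\alpha(x)$ lies in $\prod_i{\rm Alt}(\Omega_i)$. The number $r$ of its nontrivial coordinates is binomial $(q,2/3)$. We claim that, for a universal $c_1\in(0,1]$,

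$$|\varphi(z)|/\varphi(1)\le e^{-ry},\qquad y=\frac{c_1\log\varphi(1)}{n\log n}\le c_1 \tag{5.1}$$

Suppose first that $\varphi$ factors through ${\rm Alt}(n)$. The image of $z$ has two fixed points, so its ${\rm Sym}(n)$-class does not split. Its character ratio is therefore that of a character of ${\rm Sym}(n)$ lying over $\varphi$. It moves at least $3r$ points, so (D) gives Eq. (5.1).

Otherwise $\varphi$ is nontrivial on the center. The preimages of the ${\rm Alt}(\Omega_i)$ are commuting copies of the quasisimple double cover of ${\rm Alt}(6)$. On their product, $\varphi$ is a sum of tensor products of nontrivial irreducible characters. Hence $|\varphi(z)|/\varphi(1)\le\theta_0^r$, where $\theta_0<1$ is the largest absolute ratio of such a character at a noncentral element of that double cover. This gives Eq. (5.1) when $c_1\le\log(1/\theta_0)$.

Now Eq. (3.2) yields

$$R(\varphi,\alpha)\le\Big(\frac{1+2e^{-y}}3\Big)^q\le e^{-qy/3}\le\exp\Big\{-\frac{c_1\sigma\log\varphi(1)}{144\log n}\Big\}$$

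Since $\varphi(1)\ge n-1$ for large $n$, the lemma follows. □

### 5.2. Products of Quasisimple Groups

**Proposition 5.1.** If the factor $F$ in Eq. (3.4) is nonabelian, and $a\kappa t\ge8\ell$, then

$$\|Q^t-Q^t*U_N\|\le e^{\ell-\kappa t/8}+(2b)^{1/2}e^{\ell/2-a\kappa t/4}$$

*Proof.* Write $F=T_1\times\dots\times T_k$ with simple factors, so $k\le e^\ell$. Since $N$ is perfect and $Z$ is central, $N$ is a central product of quasisimple groups $L_j$ covering the $T_j$ (see Ref. 1, Section 31). The group $G$ permutes them transitively.

Put $\lambda_j(s)=1$ if $s$ moves $L_j$. Otherwise put $\lambda_j(s)=\log[T_j:C_{T_j}(s)]/\log|T_j|$. The group $C_F(s)$ contains the product of the $C_{T_j}(s)$ over the fixed indices, so

$$\sigma_F(s)\le\frac1k\sum_j\lambda_j(s)$$

By transitivity and conjugation invariance, the $Q$-mean of $\lambda_j$ does not depend on $j$. It is therefore at least $\kappa$. Outside an event of probability at most $ke^{-\kappa t/8}$,

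$$\sum_{i=1}^t\lambda_j(s_i)\ge\kappa t/2\qquad\text{for all }j \tag{5.2}$$

Each $\psi\in{\rm Irr}(N)$ is determined by its pullback $\varphi_1\otimes\dots\otimes\varphi_k$ to $\prod_jL_j$. Suppose $s$ fixes $\psi$. The matrix $W$ may then be taken to permute the tensor factors as $s$ permutes the $L_j$, through unitary maps between the factors. Its trace is a product over the cycles of this permutation.

A fixed index contributes the factor $R(\varphi_j,s)$ to $R(\psi,s)$. A cycle of length $r\ge2$ through $j$ contributes to ${\rm tr}\,W$ the trace of one unitary matrix of size $\varphi_j(1)$. Its factor in $R(\psi,s)$ is thus at most $\varphi_j(1)^{2-2r}\le\varphi_j(1)^{-r}$.

Set $h(\varphi)=0$ for trivial $\varphi$, and $h(\varphi)=1+\ell^{-1}\log\varphi(1)$ otherwise. Then $ah(\varphi)\le\log\varphi(1)$. Also $\ell\ge\Lambda$ in Lemma 5.1. Hence, whether or not $s$ fixes $\psi$,

$$R(\psi,s)\le\prod_je^{-a\lambda_j(s)h(\varphi_j)}$$

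On the event in Eq. (5.2), this gives $\Xi\le(1+\eta)^k-1$, where, by (A),

$$\eta=\sum_{1\ne\varphi\in{\rm Irr}(L_1)}\varphi(1)^2e^{-a\kappa t\,h(\varphi)/2}\le e^{-a\kappa t/2}\sum_{\varphi}\varphi(1)^{-2}\le be^{-a\kappa t/2}$$

Finally, $\min\{1,(1+\eta)^k-1\}\le2k\eta$. Apply Lemma 3.2 with $M=N$. □

## 6. RATES OF CONVERGENCE

### 6.1. Proofs of the Main Theorems

*Proof of Theorem 1.2.* Section 2 proves Eq. (1.5) and shows that $\kappa>0$. Equation (1.6) is trivial for abelian $G$.

Propositions 4.1, 4.2, and 5.1 give a universal $A_0\ge1$ such that every nonabelian $G$ has a normal subgroup $M$, with $1\ne M\subset G'$, for which

$$\|Q^t-Q^t*U_M\|\le e^{-u}\qquad\text{whenever }u\ge0,\ \ \kappa t\ge A_0(d+\ell+u) \tag{6.1}$$

Passing to a nontrivial quotient does not increase $d$ or $\ell$, and does not decrease $\kappa$. Apply Eq. (6.1) to successive quotients. This produces normal subgroups

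$$1=M_0\subset M_1\subset\dots\subset M_r=G',\qquad r\le e^\ell$$

such that Eq. (6.1) holds for the subgroup $M_{i+1}/M_i$ of $G/M_i$.

The distance $\|Q^t*U_{M_i}-Q^t*U_{M_{i+1}}\|$ equals the corresponding distance on $G/M_i$. Each of these distances is therefore at most $e^{-u-\ell}$ when $\kappa t\ge A_0(d+2\ell+u)$. Summing over $i$ proves Eq. (1.6) with $A=2A_0$. □

**Corollary 6.1.** Under the hypotheses of Theorem 1.2, every $\chi\in{\rm Irr}(G)$ with $\chi(1)>1$ satisfies

$$\Big|\sum_sQ(s)\frac{\chi(s)}{\chi(1)}\Big|\le e^{-\kappa/A}$$

*Proof.* Call the sum $\beta$. The Fourier transform of $Q$ at $\chi$ is the scalar $\beta$, and that of $U_{G'}$ is zero. Thus $|\beta|^t\le2\|Q^t-Q^t*U_{G'}\|\le2e^{d+\ell-\kappa t/A}$ for large $t$. Take $t$th roots and let $t\to\infty$. □

*Proof of Theorem 1.1.* For $Q=U_C$, Lemma 2.2 gives $\kappa\ge1/(2\gamma)$. Corollary 6.1 then proves Eq. (1.3) with $a_3=1/(4A)$.

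For the walk in Eq. (1.1), $\kappa\ge1/(4\gamma)$. Its image $\bar Q$ on $G/G'$ is lazy simple random walk on a cycle of length $m$, and

$$\|\bar Q^t-U_{G/G'}\|\le\|Q^t-U\|\le\|\bar Q^t-U_{G/G'}\|+\|Q^t-Q^t*U_{G'}\|$$

For $m\ge2$, the walk on the cycle takes order $m^2$ steps to come within $1/4$, or within $1/8$, of uniform. With Eq. (1.6), this gives the upper bound and the term $m^2$ in the lower bound.

Finally, the ball of radius $\tau$ contains more than half of $G$, so its square is $G$. Thus $\tau\ge\gamma/2$, which also covers the case $m=1$. □

### 6.2. Examples

In these examples $G$ is perfect, $Q=U_C$, and $\tau$ is the mixing time of $Q$.

**Example 6a. Matrices over a finite ring.** Let $G=SL_n(\mathbb Z/p^k\mathbb Z)$, where $n\ge3$ and $p\ge5$ is a prime not dividing $n$. Let $C$ be the class of an elementary transvection $s$. The noncentral chief factors are $PSL_n(p)$ and copies of $\mathfrak{sl}_n(\mathbb F_p)$. In the first, the class of $s$ has size of order $p^{2n-2}$. In the second, the fixed space of $s$ has codimension $2n-2$. So $\kappa$ has order $1/n$. Also $d=2$ and $\nu\le n^2k$. Hence $\tau$ lies between constant multiples of $n$ and $n\log(nk)$, uniformly in $p$.

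**Example 6b. The term $\ell$ is needed.** In ${\rm Alt}(n)$, let $C$ consist of the products of $j$ disjoint 3-cycles, where $1\le j\le n/6$. Then $(n/2)^{2j}\le|C|\le n^{3j}$, so $\kappa$ has order $j/n$. By Ref. 11, $\gamma$ has order $n/j$. Here $d=2$ and $\ell=\log n$.

The number of points moved by none of the first $t$ steps has mean $n(1-3j/n)^t$. The events that two given points are unmoved are negatively correlated, so the variance is at most the mean. For $t\le(n/12j)\log n$, the mean is at least $\sqrt n$. A uniform element has one fixed point on average. Thus $\tau\ge(n/12j)\log n$ for large $n$.

Holding only reduces the number of moves, so the same bound applies to the lazy walk. The upper bounds in both theorems are attained, for diameters ranging from bounded to order $n$.

**Example 6c. The term $d$ is needed in Theorem 1.2.** Fix $n\ge5$, a prime $p>n$, and an integer $k\ge1$. Let $V\subset\mathbb F_p^n$ be the vectors with sum zero. Let $Y=\mathbb F_p^r$, where $r=(n-1)k$. Define an alternating map on $V\otimes Y$ by

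$$B(v\otimes y,\,v'\otimes y')=(v\cdot v')\,y\wedge y'$$

Make $P=(V\otimes Y)\times\bigwedge^2Y$ into a group by

$$(x,z)(x',z')=\big(x+x',\ z+z'+\tfrac12B(x,x')\big)$$

Let $G=P\rtimes{\rm Alt}(n)$, with the action on $V$ only. The module $V$ is absolutely irreducible of dimension $n-1$, so $k$ vectors generate $V\otimes Y$ as a module. Commutators then generate $\bigwedge^2Y$. It follows that $G$ is perfect, that $d\le k+2$, and that the class $C$ of a 3-cycle generates $G$. The noncentral chief factors are ${\rm Alt}(n)$ and copies of $V$, so $\kappa$ has order $1/n$.

Now $|C|\le n^3p^{2r}\le p^{2r+3}$, while $|G|\ge60\,p^{r(r-1)/2}$. Counting the support of $Q^t$ gives

$$\tau\ge\frac{r(r-1)}{4r+6}\ge\frac r8$$

This is at least a constant multiple of $d/\kappa$. Since $\ell=O(\log(nk))$, it is much larger than $\ell/\kappa$ when $k$ is large.

## 7. GROUPS WITH MANY GENERATORS

In Example 6c the diameter grows with $d$. That example therefore leaves open whether $d$ can be deleted from Eq. (1.2). The following bound is much weaker than such a result would be, but it involves neither $d$ nor the classification. For bounded $\gamma$, it shows that $\tau$ grows more slowly than any power of $\log|G|$.

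**Theorem 7.1.** For every integer $k\ge1$, the walk in Eq. (1.1) satisfies

$$\tau\le(2\gamma)^k\left\lceil4\gamma\,(8\log|G|)^{1/k}\right\rceil$$

The proof uses entropy increments, as in Kaimanovich and Vershik [8]. Write $D(\cdot\,|\,\cdot)$ for relative entropy, and put $D(t)=D(Q^t\,|\,U)$. This is nonincreasing in $t$, and $D(0)=\log|G|$.

**Lemma 7.1.** For the walk in Eq. (1.1) and all integers $t\ge0$,

$$D(\gamma t)\le4\gamma\,\big(D(t)-D(t+1)\big)$$

*Proof.* For $s$ in the support of $Q$, put $e(s)=D(\delta_s*Q^t\,|\,Q^{t+1})$. This is a nonnegative class function with $Q$-mean $D(t)-D(t+1)$. Each class in the support has mass at least $1/4$, so

$$e(s)\le4\big(D(t)-D(t+1)\big)$$

Write $g\in G$ as $h_1\cdots h_\gamma$, with each $h_i$ in the support of $Q$. Since $Q^t$ commutes with every measure,

$$\delta_g*Q^{\gamma t}=(\delta_{h_1}*Q^t)*\dots*(\delta_{h_\gamma}*Q^t)$$

Relative entropy adds over product measures and does not increase under the multiplication map. Therefore

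$$D\big(\delta_g*Q^{\gamma t}\,\big|\,Q^{\gamma(t+1)}\big)\le\sum_ie(h_i)\le4\gamma\big(D(t)-D(t+1)\big)$$

The average of the left side over $g$ is $D(\gamma t)+D(U\,|\,Q^{\gamma(t+1)})$, which is at least $D(\gamma t)$. □

*Proof of Theorem 7.1.* Sum Lemma 7.1 over $n\le t<2n$ to get

$$D(2\gamma n)\le(4\gamma/n)D(n)\qquad\text{for }n\ge1$$

Start from $n=\lceil4\gamma(8\log|G|)^{1/k}\rceil$ and apply this $k$ times. The result is

$$D\big((2\gamma)^kn\big)\le(4\gamma/n)^k\log|G|\le1/8$$

Pinsker's inequality now bounds the total variation distance by $1/4$. □

## REFERENCES

1. Aschbacher, M. (2000). *Finite Group Theory*, Second Edition. Cambridge University Press.
2. Berestycki, N., and Şengül, B. (2019). Cutoff for conjugacy-invariant random walks on the permutation group. *Probab. Theory Relat. Fields* **173**, 1197–1241.
3. Diaconis, P., and Saloff-Coste, L. (1996). Nash inequalities for finite Markov chains. *J. Theoret. Probab.* **9**, 459–510.
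4. Diaconis, P., and Shahshahani, M. (1981). Generating a random permutation with random transpositions. *Z. Wahrsch. Verw. Geb.* **57**, 159–179.
5. Fulman, J., and Guralnick, R. (2012). Bounds on the number and sizes of conjugacy classes in finite Chevalley groups with applications to derangements. *Trans. Amer. Math. Soc.* **364**, 3023–3070.
6. Guralnick, R., and Maróti, A. (2011). Average dimension of fixed point spaces with applications. *Adv. Math.* **226**, 298–308.
7. Hermon, J., and Huang, X. (2024). Cutoff for random Cayley graphs of nilpotent groups. arXiv:2403.12355.
8. Kaimanovich, V., and Vershik, A. (1983). Random walks on discrete groups: boundary and entropy. *Ann. Probab.* **11**, 457–490.
9. Landazuri, V., and Seitz, G. (1974). On the minimal degrees of projective representations of the finite Chevalley groups. *J. Algebra* **32**, 418–443.
10. Larsen, M., and Tiep, P. H. (2024). Uniform character bounds for finite classical groups. *Ann. Math.* **200**, 1–70.
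11. Liebeck, M., and Shalev, A. (2001). Diameters of finite simple groups: sharp bounds and applications. *Ann. Math.* **154**, 383–406.
12. Liebeck, M., and Shalev, A. (2005). Fuchsian groups, finite simple groups and representation varieties. *Invent. Math.* **159**, 317–367.
13. Müller, T., and Schlage-Puchta, J.-C. (2007). Character theory of symmetric groups, subgroup growth of Fuchsian groups, and random walks. *Adv. Math.* **213**, 919–982.
14. Nikolov, N., and Segal, D. (2007). On finitely generated profinite groups, I: strong completeness and uniform bounds. *Ann. Math.* **165**, 171–238.
15. Parzanchevski, O., and Puder, D. (2018). Aldous' spectral gap conjecture for normal sets. arXiv:1804.02776.
16. Roichman, Y. (1996). Upper bound on the characters of the symmetric groups. *Invent. Math.* **125**, 451–485.
17. Teyssier, L. (2026). Cutoff profiles for conjugacy invariant random walks on symmetric groups. arXiv:2605.28770.
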